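# Frequency-Resolved Optical Gating Recovery from Incomplete Traces: A Tradeoff Between Delays and Computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A few delays of a frequency-resolved optical gating (FROG) trace determine a generic bandlimited pulse, yet retrieval algorithms fail as delays are removed. We study the computational price of measuring only $N/L$ of the $N$ delays. First, we give an algorithm that recovers a white Gaussian pulse of prime length from *any* such set of delays in time $N^{\mathrm{poly}(L)}$, for $L$ up to a small power of $N$. It needs no initial guess and no bandlimit, tolerates noise as strong as the trace, and has relative error $N^{-c}$. Second, we prove that at any fixed positive noise level, no estimator that is a polynomial of degree $cL^{1/26}$ in the data correlates with the pulse. This bound also covers bandlimited Gaussian pulses with equally spaced delays. Thus every fixed fraction of the delays allows recovery in polynomial time, while a fraction $N^{-\alpha}$, for small $\alpha$, produces a statistical–computational gap in the low-degree model.

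## I. Introduction

Frequency-resolved optical gating (FROG) is a standard way to measure ultrashort laser pulses [2]. The pulse gates a delayed copy of itself, and the spectrum of the product is recorded for a set of delays. Inverting this *trace* is a phase retrieval problem with quartic measurements and no random mask.

Uniqueness requires little data. Improving on [3], Bendory, Edidin and Eldar showed that three delays determine a generic bandlimited pulse [4]. Their proof is a recursion that starts at the edge of the band and uses exact data.

Practical methods include generalized projections [5], ptychographic iterations [6] and multi-grid schemes [7]. Pinilla, Bendory, Eldar and Arguello [1] combined a spectral initialization with a smoothed gradient method, aiming at traces in which only every $L$th delay is kept. Their theorem concerns convergence to a critical point from a start near the solution. Recently, Pinilla [8] proved that a convex program recovers the pulse from an anchor when a dual certificate exists. Neither work proves that a suitable starting point can be computed, and both observe failures for large $L$. It is therefore natural to ask whether a provable initialization exists, and how its cost must grow with $L$.

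We answer both questions for random pulses. Theorem 1 gives recovery in time $N^{\mathrm{poly}(L)}$. To our knowledge, it is the first global guarantee for a polynomial-time FROG algorithm at a constant signal-to-noise ratio, or without a bandlimit, even for complete data. Theorem 2 shows that polynomial estimators need degree at least a power of $L$.

Several ideas are borrowed. The initialization matrix is a relative of the Kikuchi and bosonic matrices for tensor PCA [9], [10] and of symmetric extensions [11]. Unlike in tensor PCA, its fluctuations are functions of the signal itself. We control them by Gaussian integration by parts [12] and an averaging argument in the spirit of Powers [13]. The rounding step follows [14], [15]. The low-degree model of estimation, and the idea of expanding in the additive noise, are from Schramm and Wein [16].

Section II states the model. Sections III and IV describe the algorithm and its initialization, Section V gives the lower bound, and Section VI concludes. Proofs are in the appendices.

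Indices are taken modulo $N$, and $\omega=e^{2\pi i/N}$. We write $\langle a,b\rangle=a^Hb$ and $\hat z[n]=\bar z[-n]$. The letters $C,c$ denote positive constants that may change between lines, and $\mathrm{poly}(L)$ means $(CL)^C$. "With high probability" means with probability at least $1-N^{-c}$. Running times count arithmetic operations.

## II. Problem Formulation

For a pixel $u=(p,k)\in\mathbb Z_N^2$, define the unitary matrix $U_u$ by $a^TU_ub=\sum_n a[n]b[n+p]\omega^{-kn}$. The normalized trace of $x\in\mathbb C^N$ is
$$Z_u(x)=|F_u|^2,\qquad F_u=N^{-1/2}x^TU_ux .$$
It satisfies $Z_{(-p,k)}=Z_{(p,k)}$. Fix a set of delays $S\subset\mathbb Z_N$ and put $L=N/|S|$. We observe
$$Y_u=Z_u(x)+\sigma\xi_u,\qquad u\in\Omega:=S\times\mathbb Z_N,$$
where the $\xi_u$ are independent standard real Gaussians and $\sigma\in[0,1]$ is known.

The trivial ambiguities are global phases, cyclic shifts and the reflection $z\mapsto\hat z$. Let $d(x,z)$ be the minimum of $\|x-z'\|/\|x\|$ over all $z'$ obtained from $z$ by these operations.

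**Definition 1.** A pulse is *white* if its entries are independent standard complex Gaussians.

A white pulse fills the whole band. Its trace has entries of order one, so $\sigma$ is the relative noise level.

In Sections III–IV and Appendices A–D, $x$ is white and $N$ is a large prime. Primality excludes the additional sign ambiguities described in [8]. We also assume there that $0\notin S$, since discarding this delay at most doubles $L$.

## III. Reconstruction Algorithm

The vectors $\varphi_u=N^{-1/2}\sum_n\omega^{kn}e_n\otimes e_{n+p}$ form an orthonormal basis of $\mathbb C^N\otimes\mathbb C^N$, and $F_u=\langle\varphi_u,x\otimes x\rangle$. Put $\Phi_u=\varphi_u\varphi_u^H$ and
$$w_u=\tfrac12-e^{\sigma^2/2}\cos Y_u,\qquad W=L\sum_{u\in\Omega}w_u\Phi_u .$$
The cosine keeps the weights bounded, so that $\|W\|\le3L$. Define a matrix $M(b)$ and a score $\Psi$ by
$$\langle a,M(b)a'\rangle=\langle a\otimes b,W(a'\otimes b)\rangle,\qquad \Psi(z)=\langle z,M(z)z\rangle=\frac1{|\Omega|}\sum_{u\in\Omega}w_uZ_u(\sqrt Nz).$$

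For the analysis, let $y^+=x/\sqrt N$ and $y^-=\hat x/\sqrt N$. The $2N^2$ *atoms* are
$$y_\nu[n]=\omega^{tn}y^\chi[n+s],\qquad \nu=(\chi,s,t)\in\{\pm\}\times\mathbb Z_N^2 .$$
We write $\nu^*=(\chi,s,-t)$. Our goal is to find an atom with $t=0$.

Let $\tilde S(t)=|S|^{-1}\sum_{p\in S}\omega^{tp}$. For $t\ne0$ this is an average of $N/L$ distinct $N$th roots of unity, so
$$|\tilde S(t)|\le1-\gamma,\qquad\gamma:=c/L^2. \tag{1}$$

**Proposition 1.** There are constants $c_0,c_1,c>0$ and a number $\kappa=\frac12+o(1)$ with the following property. Put $\delta=N^{-2c_0}$ and $\epsilon=N^{-c_1}$. Let $b_\nu=\langle y_\nu,b\rangle$ if this number exceeds $\delta$ in modulus, and $b_\nu=0$ otherwise. If $L\le N^c$, then with high probability, for all $\|b\|\le2$,
$$M(b)=\kappa\sum_{\chi,s}\sum_{t,t'}\tilde S(t-t')\,\overline{b_{\chi,s,-t}}\,b_{\chi,s,-t'}\;y_{\chi,s,t}\,y_{\chi,s,t'}^H+O(\epsilon) \tag{2}$$
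in operator norm.

*Proof.* See Appendix B.

By (1) and (2), multiplication by $M(b)$ damps the unwanted atoms once $b$ is correlated with the pulse. Algorithm 1 exploits this. It uses the number $\theta_0=1/\mathrm{poly}(L)$ of Proposition 3 below.

> **Algorithm 1: Recovery from an incomplete trace**
>
> 1. Obtain a list of vectors from Algorithm 2. Set $n_1=\lceil C\gamma^{-1}\log(2/(\gamma\theta_0))\rceil$ and $\zeta=c\gamma\theta_0/n_1$.
> 2. Repeat $n_1$ times: discard the vectors of norm above 2, and replace each remaining $b$ by a $\zeta$-net of $\{M(b)v:\|v\|\le8/\theta_0\}$.
> 3. Normalize each vector, and apply $b\leftarrow M(b)b/\|M(b)b\|$ to it $\lceil C\gamma^{-1}\log N\rceil$ times. Discard zero vectors.
> 4. Return $\sqrt Nz$, where $z$ maximizes $\Psi$ over the list.

**Theorem 1.** Let $N$ be a sufficiently large prime, let $x$ be white, let $0\le\sigma\le1$, and let $S$ be any set of delays with $L\le N^c$. With high probability:

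1. Algorithm 1 runs in time $N^{\mathrm{poly}(L)}$ and its output satisfies $d(x,x_{\rm out})\le N^{-c}$.
2. Every $z$ with $\|z\|=\|x\|$ satisfies
$$d(x,z)^2\le \frac{CL^2}{|\Omega|}\sum_{u\in\Omega}|Z_u(z)-Z_u(x)|+N^{-c}.$$

*Proof.* See Appendix A.

Equally spaced delays are a special case. Part 2 shows that a small trace error, which is the measure of success in [1], forces a small pulse error, with a constant independent of $N$.

## IV. Initialization Algorithm

Consider $r+1$ tensor factors $\mathbb C^N$, numbered $0,\dots,r$. Let $W_j$ be $W$ acting on factors $0$ and $j$. The initialization uses the leading eigenvectors of
$$H=\frac1r\sum_{j=1}^rW_j .$$
For an 18-element set $I\subset\{1,\dots,r\}$, let
$$Q_I=\sum_\nu y_\nu y_\nu^H\otimes(y_{\nu^*}y_{\nu^*}^H)^{\otimes18}$$
act on factor $0$ and the factors in $I$. Let $Q$ be the average of the $Q_I$. The next result says that $H$ is small on every vector that is unrelated to the atoms.

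**Proposition 2.** Let $c_0$ be a sufficiently small constant, $L\le N^{c_0}$ and $18\le r\le N^{c_0}$. With high probability,
$$H^2\preceq CL^2r^{-1/18}\,(\mathrm{Id}+r^4Q). \tag{3}$$

*Proof.* See Appendix C.

There is no factor $\log N$ in (3), so $r$ can be chosen independently of $N$.

Let $\mathcal H$ be the real Hilbert space of Hermitian operators on $(\mathbb C^N)^{\otimes4}$. A Hermitian operator on twelve factors is then a tensor in $\mathcal H^{\otimes3}$. Let $\mathcal C$ be the convex set of such tensors whose three matrix flattenings have operator norm at most 2.

> **Algorithm 2: Initialization procedure**
>
> 1. Set $r=\lceil(CL)^{36}\rceil$ and $\theta=r^{-4}/2$. Let $\rho$ be the spectral projection of $H$ for $[\frac14,\infty)$, scaled to unit trace. Let $\rho'$ be its partial trace onto factors $7,\dots,18$.
> 2. Let $\Pi$ be the spectral projection of $\rho'$ for $[\theta/(16N^2),\infty)$. By semidefinite programming, find the point $X\in\mathcal C$ closest to $\theta^2\Pi/64$.
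> 3. Repeat $N^{C/\theta^6}$ times: draw a standard Gaussian $G\in\mathcal H$, reshape each left singular vector of $X(G,\cdot,\cdot)$ into an $N\times N^7$ matrix, and list the left singular vectors of these matrices.
> 4. Return all $N$ modulations of the listed vectors.

**Proposition 3.** Under the assumptions of Theorem 1, with high probability the returned list contains a unit vector $b$ with $|\langle y_{\chi,s,0},b\rangle|\ge\theta_0:=c\theta^6$ for some $\chi,s$.

*Proof.* See Appendix D.

## V. A Lower Bound for Large $L$

We now consider estimators that are polynomials in the data. For example, $O(\log N)$ unnormalized power iterations, on a matrix whose entries have bounded degree, give an estimator of degree $O(\log N)$.

In this section $N$ is arbitrary. The pulse is a circular complex Gaussian vector with circulant covariance $\Sigma$. The eigenvalues $s_j$ of $\Sigma$, which form the mean power spectrum, satisfy $\max_js_j+\sum_j|s_{j+1}-s_j|\le K$. This includes flat and Gaussian-shaped spectra cut off to half of the band.

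**Theorem 2.** Let $0<\sigma\le1$, and assume either

- (a) $x$ is white and $S$ is arbitrary, or
- (b) $L$ divides $N$ and $S=\{0,L,2L,\dots\}$.

Let $f(Y)$ be an operator on $(\mathbb C^N)^{\otimes q}$ whose entries are polynomials of degree $D\le c_K(\sigma^8L)^{1/26}$. The coefficients may depend on independent randomness. Then
$$\big|\mathbb E\langle x^{\otimes q},f(Y)x^{\otimes q}\rangle\big|\le C_{q,K}\,N^{q/2}\big(\mathbb E\|f(Y)\|_F^2\big)^{1/2}. \tag{4}$$
In particular, every vector $z(Y)$ of degree at most $D/8$ satisfies
$$\Big(\mathbb E\max_{z'}|\langle z',x/\sqrt N\rangle|^8\Big)^{1/8}\le C_KN^{-1/8}\big(\mathbb E\|z\|^{16}\big)^{1/16}, \tag{5}$$
where $z'$ ranges over the shifts of $z$ and $\hat z$.

*Proof.* See Appendix E.

The estimator $f=\mathrm{Id}$, which ignores the data, already attains the order $N^{q/2}$ in (4). Knowledge of $x$ up to trivial ambiguities would give $N^{q-1/2}$.

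For a white pulse of prime length, with fixed $\sigma>0$ and $L\approx N^\alpha$ for small $\alpha$, both theorems apply. The pulse can be recovered in time $\exp(N^{C\alpha})$, but polynomials of degree $cN^{\alpha/26}$ have vanishing correlation with it.

## VI. Conclusion

Removing delays from a FROG trace has a computational cost long before it destroys the information in the trace. For white pulses of prime length, and for every pattern of delays, time $N^{\mathrm{poly}(L)}$ suffices, and polynomial estimators need degree at least a power of $L$.

The exponents in the two theorems do not match, and Algorithm 1 is not practical. Theorem 1 is proved only for white pulses. Theorem 2 concerns noisy data and polynomial estimators, so it is evidence, not proof, of hardness for other algorithms. Finding the sharp power of $L$ and extending Theorem 1 to shaped spectra remain open.

## Appendix A: Proof of Theorem 1

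By the Hanson–Wright inequality [17], the event
$$\mathcal G:\qquad|\langle y_\nu,y_{\nu'}\rangle-\mathbb 1_{\nu=\nu'}|\le N^{-1/3}\quad\text{for all }\nu,\nu'$$
fails with probability at most $\exp(-cN^{1/3})$. On $\mathcal G$, Gershgorin's theorem gives two facts that we use throughout.

- **(G1)** Any $O(\delta^{-2})$ atoms have Gram matrix $\mathrm{Id}+O(\epsilon)$. Hence a bounded vector $b$ has $O(\delta^{-2})$ nonzero coefficients $b_\nu$.
- **(G2)** For fixed $i+j\ge7$, the family $(y_\nu^{\otimes i}\otimes y_{\nu^*}^{\otimes j})_\nu$ has Gram matrix of norm at most 2. The same holds if some factors are conjugated.

Let $y=y_{\chi,s,0}$ be the atom given by Proposition 3. Write $b_t=b_{\chi,s,t}$ and $e(b)=\|b-\langle y,b\rangle y\|$. By (2),
$$M(b)y=\kappa b_0\Big(\bar b_0y+\sum_{t\ne0}\tilde S(t)\bar b_{-t}\,y_{\chi,s,t}\Big)+O(\epsilon). \tag{6}$$
By (1) and (G1), the sum has norm at most $(1-\gamma)e(b)+O(\epsilon)$. Since $L\le N^c$, we may assume that $\epsilon$ is smaller than every quantity $1/\mathrm{poly}(L)$ below.

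*Line 2.* Suppose $|b_0|\ge\theta_0/2$. The ellipsoid contains $M(b)y/(\kappa b_0)$, so its net contains a point $b^+$ with
$$|b_0^+|=|b_0|+O(\zeta),\qquad e(b^+)\le(1-\gamma)e(b)+O(\zeta).$$
Start from the vector of Proposition 3. The resulting sequence keeps $|b_0|\ge\theta_0/2$ and $\|b\|\le2$. After $n_1$ rounds and normalization, $e(b)\le c'\gamma$, where the constant $c'$ can be made as small as we wish.

The main term of (2) has bounded Frobenius norm. Thus only $\mathrm{poly}(L)$ axes of each ellipsoid exceed $\zeta/2$, and each net needs only $\exp(\mathrm{poly}(L))$ points. Algorithm 2 takes time $N^{\mathrm{poly}(L)}$, so the running time is as claimed.

*Line 3.* For unit $b$, (2) gives $M(b)=\kappa|b_0|^2yy^H+O(e(b)+\epsilon)$. Hence $M(b)b=b_0M(b)y+O(e(b)^2+\epsilon)$. By (6), one iteration gives
$$e(b^+)\le(1-\gamma)e(b)+C(e(b)^2+\epsilon).$$
The final list therefore contains a vector with $e(b)\le C\epsilon/\gamma$, and for this vector $\Psi(b)\ge\kappa-C\epsilon/\gamma$.

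*Line 4.* For any unit $z$, put $\pi_\nu=|z_{\nu^*}|\,|\langle y_\nu,z\rangle|$. By (G1), $\sum_\nu\pi_\nu\le1+O(\epsilon)$, and $\pi_\nu\le\frac12+O(\epsilon)$ when $t\ne0$. By (1) and (2),
$$\Psi(z)\le\kappa(1-\gamma)\Big(\sum\pi_\nu\Big)^2+\kappa\gamma\sum\pi_\nu^2+O(\epsilon)\le\kappa-\kappa\gamma(1-\max_\nu\pi_\nu)+O(\epsilon).$$
When $t=0$, we have $\pi_\nu\le|\langle y_\nu,z\rangle|^2\le1-\frac12d(x,\sqrt Nz)^2+O(\epsilon)$. It follows that
$$\Psi(z)\le\kappa-c\gamma\,d(x,\sqrt Nz)^2+O(\epsilon). \tag{7}$$
The maximizer in the list thus has $d^2\le C\epsilon/\gamma^2$, which proves part 1. Part 2 follows from (7), since $\Psi(y^+)=\kappa+O(\epsilon)$ and $|w_u|\le3$. ∎

## Appendix B: Proof of Proposition 1

The mean of $w_u$ over the noise is $w(Z_u)$, where $w(z)=\frac12-\cos z$. Define $\kappa=\mathbb E[Z_uw(Z_u)]$. Dilating and modulating $x$ shows that $\kappa$ is the same for all pixels with $p\neq0$. By the central limit theorem and bounded moments, $\kappa\to\int_0^\infty zw(z)e^{-z}dz=\frac12$.

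**Lemma 1.** With high probability, the following holds for all atoms, with error $O(LN^{-1/3})$. The number $\langle y_{\nu_1}\otimes y_{\nu_2},W(y_{\nu_3}\otimes y_{\nu_4})\rangle$ equals $\kappa\tilde S(t-t')$ if $\nu_1=\nu_2^*=(\chi,s,t)$ and $\nu_3=\nu_4^*=(\chi,s,t')$. Otherwise it equals zero.

*Proof.* The number is $T=|\Omega|^{-1}\sum_{u\in\Omega}w_u\bar G_uG'_u$, where $G_u=\sqrt N\,y_{\nu_1}^TU_uy_{\nu_2}$ and $G'_u=\sqrt N\,y_{\nu_3}^TU_uy_{\nu_4}$. These quadratic forms have bounded moments.

Since $\|\sum a_uU_u\|\le\|\sum a_uU_u\|_F=\sqrt N\|a\|$, the gradient of $T$ in $(x,\xi)$ has $L^q$ norm at most $C_q\sqrt{L/N}$ for every $q$. The Gaussian $L^q$ Poincaré inequality gives the same bound for $T-\mathbb ET$. After a union bound, it remains to compute $\mathbb ET$.

If $\nu_1=(+,s,t)$ and $\nu_2=(+,s',t')$, then
$$G_u=\omega^{t'p+s(k-t-t')}F_{(p+s'-s,\;k-t-t')}. \tag{8}$$
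For two atoms of sign $-$, the same formula holds with $\omega^{kp}\bar F_{(p,k)}$ in place of $F_{(p,k)}$. For atoms of opposite signs, $G_u$ has mean $O(N^{-1/2})$ and does not depend on the global phase of $x$. Consequently, if $\nu_2\ne\nu_1^*$, then $G_u$ is uncorrelated with both $F_u$ and $\bar F_u$, except for at most one delay $p$.

In the uncorrelated case we use the identity $\mathbb E[(G-\mathbb EG)R]=\frac12\mathbb E[\nabla G\cdot\nabla R]$, valid for a quadratic form $G$, with $G=\bar G_u$ and $R=G_u'w(Z_u)$. The dot product of the gradients of two of our forms equals twice their covariance, up to $O(N^{-1/2})$ in every $L^q$. Also $\mathbb Ew(Z_u)=O(N^{-1/2})$, by Lemma 2 below with $f=f'=1$ and $m=1$. Hence $\mathbb E[w_u\bar G_uG_u']=O(N^{-1/2})$. The same argument applies if $\nu_4\neq\nu_3^*$.

Finally, let $\nu_2=\nu_1^*$ and $\nu_4=\nu_3^*$. If $\nu_1$ and $\nu_3$ have opposite signs, the expectation vanishes by phase invariance. If $\nu_1=(\chi,s,t)$ and $\nu_3=(\chi,s',t')$, it equals $\kappa\,\omega^{(t-t')p+(s'-s)k}$. Averaging over $\Omega$ completes the proof. ∎

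Now take $r=\lfloor N^{c_0}\rfloor$. Call a vector $a$ of bounded norm *flat* if $|\langle y_\nu,a\rangle|\le2\delta$ for all $\nu$. For flat $a$ and unit $b$, apply (3) to $a\otimes b^{\otimes r}$. By (G2), the quadratic form of $Q$ at this vector is at most $8\delta^2\le 8r^{-4}$. Therefore
$$\|M(b)a\|\le\|H(a\otimes b^{\otimes r})\|\le CLr^{-1/36}.$$
By polarization, $\langle a\otimes b,W(a'\otimes b')\rangle=O(Lr^{-1/36})$ for bounded vectors whenever $a$ or $a'$ is flat. Exchanging the two tensor factors replaces $S$ by $-S$, so the same holds when $b$ or $b'$ is flat.

To evaluate $\langle a,M(b)a'\rangle$ for unit $a,a'$, replace $b$ by $\sum b_\nu y_\nu$. Replace $a$ by $\sum\langle y_\nu,a\rangle y_\nu$, summed over those $\nu$ with $a_\nu\ne0$ or $b_{\nu^*}\ne0$, and treat $a'$ likewise. By (G1), the discarded parts are flat. Lemma 1 now gives (2) with error $O(Lr^{-1/36}+\delta^{-8}LN^{-1/3})$. This is $O(\epsilon)$ for $c_1=c_0/40$ and small $c_0,c$. ∎

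## Appendix C: Proof of Proposition 2

We first prove an averaged form of (3) for test vectors that are polynomials in $(x,\bar x,\xi)$. We then show that such test vectors suffice.

Let $\mathcal F_m$ be the space of these polynomials of degree at most $m$, with values in a finite-dimensional Hilbert space and with the $L^2$ norm. Let $P_m$ be the orthogonal projection onto $\mathcal F_m$. Write $\partial_n=\partial/\partial x[n]$ and $\bar\partial_n=\partial/\partial\bar x[n]$. We use the following standard facts [18].

- Multiplication by $x[n]$ equals $\partial_n^*+\bar\partial_n$.
- The Hermite polynomials of degrees $(d_1,d_2,d_3)$ in $(x,\bar x,\xi)$ form a copy of $\mathrm{Sym}^{d_1}\mathbb C^N\otimes\mathrm{Sym}^{d_2}\mathbb C^N\otimes\mathrm{Sym}^{d_3}\mathbb C^\Omega$. We call these tensor factors *slots* of type 1, 2 and 3.
- The operator $\partial^*_{n_1}\cdots\partial^*_{n_l}\partial_{n_1'}\cdots\partial_{n_l'}$ acts as $\bigotimes_ie_{n_i}e_{n_i'}^H$, summed over ordered tuples of distinct slots of type 1. The other types are analogous.

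Hence, on $\mathcal F_m$, the operator $\sum V_{nn'}\partial_n^*\bar\partial_{n'}$ has norm at most $m\|V\|$, and multiplication by $x^HVx-\operatorname{tr}V$ has norm at most $Cm\sqrt N\|V\|$.

For $u\in\mathbb Z_N^2$, define
$$A_u^1=N^{-1/2}\sum_n\omega^{kn}\partial_n\partial_{n+p},\qquad A_u^2=N^{-1/2}\sum_n\omega^{-kn}\bar\partial_n\bar\partial_{n+p},\qquad A^3_u=\frac{\partial}{\partial\xi_u},$$
with $A_u^3=0$ for $u\notin\Omega$.

### A. One pixel

**Lemma 2.** For $u\in\Omega$, $m\geq1$ and $f,f'\in\mathcal F_m$,
$$|\mathbb E\,w_u\langle f',f\rangle|\le C\|f'\|\sum_{h=1}^3\|A_u^hf\|+C\|f\|\Big(\min_{h=1,2}\|A_u^hf'\|+\|A_u^3f'\|\Big)+\frac{Cm}{\sqrt N}\|f\|\|f'\|.$$

*Proof.* By the Poincaré inequality, $f$ is within $\|A^3_uf\|$ of its mean over $\xi_u$, and similarly for $f'$. Since $w_u-w(Z_u)$ is bounded and has mean zero over $\xi_u$, we may replace $w_u$ by $w(Z)$. We now drop the index $u$.

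The function $g(z)=\frac12(1-\cos z+\sin z)$ satisfies $g-g'=w$ and $g(0)=0$. In particular, $g(Z)/F$ is a smooth bounded function of $F$.

Put $\mathcal D=N^{-1/2}\sum_n(Ux)[n]\bar\partial_n$. Integration by parts gives $\mathbb E[FR]=\mathbb E[\mathcal DR]$. We have $\mathcal DF=0$ and $\mathcal D\bar F=\tau$, where $\tau=N^{-1}x^H(\mathrm{Id}+\bar UU)x$. Taking $R=\langle f',f\rangle g(Z)/F$ yields
$$\mathbb E\,w(Z)\langle f',f\rangle=\mathbb E\,(\tau-1)g'(Z)\langle f',f\rangle+\mathbb E\,\frac{g(Z)}F\big(\langle\bar{\mathcal D}f',f\rangle+\langle f',\mathcal Df\rangle\big).$$
Since $2p\ne0$, we have $\operatorname{tr}\bar UU=0$. Thus the operators $\tau-1$, $\mathcal D-A^2$ and $\bar{\mathcal D}-A^1$ all have norm $O(m/\sqrt N)$ on $\mathcal F_m$. This proves the bound with $\|A^1f'\|$. Exchanging $f$ and $f'$ proves it with $\|A^2f'\|$. ∎

### B. Interaction between different factors

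From now on $m=\lfloor N^{30c_0}\rfloor$. An error is *negligible*, written $\approx$, if it is at most $m^CN^{-1/2}$. We choose $c_0$ so small that $m\le N^{1/10}$ and every negligible error below is less than $1/r$.

Hypercontractivity gives $\|v\|_{L^4}\le3^{m/2}\|v\|$ on $\mathcal F_m$ [18]. Therefore the complement of $\mathcal G$ contributes at most $N^{-1}\|v\|^2$ to $\mathbb E\langle v,Q_Iv\rangle$.

Let $\Phi_u^{0j}$ be $\Phi_u$ acting on factors $0$ and $j$. Define positive operators on $\mathcal F_m$ by
$$D_j^h=\sum_{u\in\mathbb Z_N^2}(A_u^h)^*A_u^h\otimes\Phi_u^{0j},\qquad h=1,2,3 .$$
For fixed $j$, these three operators commute.

**Lemma 3.** For $i\ne j$, we have $D_i^1D_j^2\approx0$, $D_i^3D_j^3\approx0$ and $D_i^hD_j^h\approx D_j^hD_i^h$. Moreover, for unit $v\in\mathcal F_m$ and $|I|=18$, up to a negligible error,
$$\Big\|\prod_{j\in I}D_j^h\,v\Big\|\le2\big(\mathbb E\langle v,Q_Iv\rangle\big)^{1/2}. \tag{9}$$

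*Proof.* Regard a tensor as a function of its indices: $n_0,\dots,n_r$ for the factors, and $n_\alpha$ for the slots. For $h=1,2$, the operator $D_j^h$ is a sum of projections $P_{j\alpha\beta}$, over ordered pairs of distinct slots of type $h$. The range of $P_{j\alpha\beta}$ consists of the functions that

- are supported on the hyperplane $n_j-n_0-n_\beta+n_\alpha=0$, and
- are invariant under translating $(n_0,n_j,n_\alpha,n_\beta)$ by $(1,1,1,1)$ if $h=1$, or by $(1,1,-1,-1)$ if $h=2$.

Similarly, $D_j^3$ is a sum of projections, one for each slot of type 3. Functions in the range of such a projection are supported where $n_j-n_0$ equals the delay held in that slot. Their modulus is invariant under translating $(n_0,n_j)$ by $(1,1)$.

Suppose that the translation of one projection changes the linear form defining the support of another. Then that support meets each orbit of the translation at most once. The product of the two projections therefore has norm at most $N^{-1/2}$. For $i\neq j$, this applies to every term of $D_i^1D_j^2$ and of $D^3_iD^3_j$. In particular, all claims for $h=3$ follow.

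Let $h=1$. The translation of $P_{i\alpha\beta}$ changes the form of $P_{j\alpha'\beta'}$ by
$$-1+\mathbb 1_{\alpha'\in\{\alpha,\beta\}}-\mathbb 1_{\beta'\in\{\alpha,\beta\}}\in\{0,-1,-2\}.$$
This number and its counterpart with the roles exchanged both vanish exactly when $\alpha=\alpha'$ and $\beta\ne\beta'$. In that case we call the projections *compatible*, and they commute. Otherwise their product has norm at most $N^{-1/2}$. This proves approximate commutation.

Expand $\prod_{j\in I}D^1_j$. If a term contains an incompatible pair, a closest such pair can be made adjacent by commuting, so the term is negligible. Each remaining term has one common slot $\alpha$ and distinct slots $\beta_j$. It is the projection onto the span of the $N^2$ vectors
$$\psi_{s,t}^{0\alpha}\otimes\bigotimes_{j\in I}\psi_{s,-t}^{j\beta_j},\qquad\psi_{s,t}=N^{-1/2}\sum_n\omega^{tn}e_n\otimes e_{n+s}.$$
These terms sum to $V_\circ^*V_\circ$, where $V_\circ$ is the column, indexed by $(s,t)$, of the operators
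$$\ell^0_{s,t}\prod_{j\in I}\ell^j_{s,-t},\qquad\ell_{s,t}=N^{-1/2}\sum_n\omega^{-tn}\,\partial_{n+s}\otimes e_n^H .$$
Here the superscript names the factor on which $e_n^H$ acts.

Multiplication by $y^H_{+,s,t}$ differs from $\ell_{s,t}$ by the same expression with $\bar\partial^*$ in place of $\partial$. That expression has norm $O(\sqrt{m/N})$ and commutes with the $\ell$'s on other factors. Also $\sum_{s,t}\ell_{s,t}^*\ell_{s,t}\preceq m\,\mathrm{Id}$, because the $\psi_{s,t}$ form an orthonormal basis.

It follows that $V_\circ\approx V$, where $V$ is multiplication by the column of the $(y_\nu\otimes y_{\nu^*}^{\otimes18})^H$ with $\chi=+$. Indeed, the last bound controls the sum over $(s,t)$ in each error term that contains some $\ell$. The one error term with no $\ell$ has squared norm $O(N^2(m/N)^{19})$.

By (G2) and hypercontractivity, $\|V_\circ\|\le2$ on $\mathcal F_m$. Since $V^HV\preceq Q_I$ pointwise, (9) follows.

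For $h=2$, negate the slot indices and exchange $\alpha$ with $\beta$. The same argument then applies with $\chi=-$. ∎

### C. Polynomial test vectors

Write $\mathcal Q(v)=\mathbb E\langle v,Qv\rangle$ and $\eta=r^{-1/18}$.

**Lemma 4.** There is a constant $C_1$ such that every $v\in\mathcal F_m$ satisfies
$$\|P_mHv\|^2\le C_1L^2\eta\,(\|v\|^2+r^4\mathcal Q(v)).$$

*Proof.* Let $v,v'\in\mathcal F_m$ be unit vectors. Put $E_j^h=D_j^h(D_j^h+\eta)^{-1}$ and $R_j^h=\mathrm{Id}-E_j^h$. Then $\|(D_j^h)^{1/2}R_j^h\|\le\sqrt\eta$.

For each $j$, replace $v$ by $R_j^1R_j^2R_j^3v$, and $v'$ by $R_j^3R_j^1v'+R_j^3R^2_jE_j^1v'$. For each of these last two terms, apply Lemma 2 to the components in the range of $\Phi^{0j}_u$, and sum over $u$ by Cauchy–Schwarz. Including the cost of the replacements, we obtain
$$|\mathbb E\langle v',W_jv\rangle|\le CL\Big(\sqrt\eta+\sum_h\|E_j^hv\|+\|E_j^3v'\|+\|E_j^1E_j^2v'\|\Big). \tag{10}$$

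We average (10) over $j$. By Lemma 3, the positive contractions $E_j^1E_j^2$ have negligible pairwise products. Their average therefore has norm $O(r^{-1/2})$. The same holds for the $E_j^3$. So the last two terms of (10) average to $O(r^{-1/4})$.

For the remaining term, let $\bar E=r^{-1}\sum_jE_j^h$. Jensen's inequality gives
$$\Big(\frac1r\sum_j\|E^h_jv\|\Big)^{36}\le(\mathbb E\langle v,\bar Ev\rangle)^{18}\le\mathbb E\langle v,\bar E^{18}v\rangle\le\frac Cr+2r\sqrt{\mathcal Q(v)} .$$
In the last step, products with a repeated index contribute $O(1/r)$. In the other products, approximate commutation moves the eighteen resolvents to the left. Their product has norm at most $\eta^{-18}=r$, and (9) applies.

Thus the squared average of $\|E_j^hv\|$ is at most $C\eta(1+r^4\mathcal Q(v))$. Taking the supremum over $v'$ proves the lemma. ∎

### D. From test vectors to the operator inequality

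Put $K_0=4C_1L^2\eta$, $\beta=N^{3c_0}$ and
$$B=H^2-K_0(\mathrm{Id}+r^4Q),\qquad v=\frac{e^{\beta B/2}}{(1+\operatorname{tr}e^{\beta B})^{1/2}} .$$
We regard $v$ as a random vector with the Frobenius inner product. The Gibbs variational principle, applied to $B\oplus0$, gives
$$\lambda_{\max}(B)_+\le\langle v,Bv\rangle+\beta^{-1}\log(1+N^{r+1}). \tag{11}$$

We claim that $v$ is close to $\mathcal F_m$. Let $\nabla_a$ run over the derivatives in the standard real Gaussian coordinates of $(x,\xi)$, and put $\Gamma(B)=\|\sum_a(\nabla_aB)^2\|$. Differentiate the exponential in an eigenbasis of $B$, and use $|e^s-e^t|^2\le|s-t|^2(e^{2s}+e^{2t})$. The normalization does not increase the bound, so
$$\mathcal E:=\mathbb E\sum_a\|\nabla_av\|_F^2\le\beta^2\,\mathbb E\,\Gamma(B).$$

Since $W$ is diagonal in a fixed basis,
$$\mathbb E\Gamma(H)\le L^2\,\mathbb E\max_u\|\nabla w_u\|^2\le CL^2\log^2N .$$
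Hence $\mathbb E\Gamma(H^2)\le CL^4\log^2N$.

Next, $Q_I$ is a sum of two matrices $V^HV$ as in Lemma 3, and $\mathbb E\|V\|^4\le C$ by (G2) and the bound on $\mathbb P(\mathcal G^c)$. The derivative $\nabla_aV$ is a sum of nineteen terms $V_a$, according to which atom is differentiated. For each of them,
$$\Big\|\sum_aV_aV_a^H\Big\|+\Big\|\sum_aV_a^HV_a\Big\|\le C\|y^+\|^{36}.$$
The first sum is diagonal, because distinct time–frequency shifts are orthogonal in the Frobenius inner product. The second is bounded using $\sum_{s,t}y_{\chi,s,t}y_{\chi,s,t}^H=N\|y^+\|^2\mathrm{Id}$. Therefore $\mathbb E\Gamma(Q)\le C$, and altogether $\mathcal E\le N^{19c_0}$.

Since $\mathcal E$ weights each Hermite component of $v$ by its degree, $\|v-P_mv\|^2\le\mathcal E/m$. Similarly,
$$\|Hv-P_mHv\|^2\le CL^2(\mathcal E+\log^2N)/m .$$
As $\|Q\|\le2$ on $\mathcal G$, we also have $\mathcal Q(P_mv)\le2\mathcal Q(v)+4\mathcal E/m+N^{-1}$. Lemma 4, applied to $P_mv$, now gives
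$$\mathbb E\langle v,Bv\rangle\le CL^2r^4N^{19c_0}/m\le N^{-c_0}.$$
By (11), $\mathbb E\lambda_{\max}(B)_+\le CN^{-c_0}$. Markov's inequality shows that $B\preceq K_0\,\mathrm{Id}$ with high probability, which is (3). ∎

## Appendix D: Proof of Proposition 3

Testing $H$ on $(y^+)^{\otimes(r+1)}$ and using Lemma 1 shows that $\lambda_{\max}(H)\ge\frac13$. Hence $\rho$ is well defined, and $\operatorname{tr}\rho H^2\ge\frac1{16}$. Our choice of $r$ makes the prefactor in (3) at most $\frac1{32}$, so $\operatorname{tr}\rho Q\ge r^{-4}=2\theta$.

Let $(T_{s,t}a)[n]=\omega^{tn}a[n+s]$. The operator $T_{s,t}\otimes T_{s,-t}$ is diagonal in the basis $\varphi_u$. So $H$ and $\rho$ commute with $T_{s,t}\otimes T_{s,-t}^{\otimes r}$. They also commute with permutations of factors $1,\dots,r$. Therefore, for one sign $\chi$, each of the $N^2$ terms of $\operatorname{tr}\rho Q_{\{1,\dots,18\}}$ with that sign is at least $\theta/N^2$. From now on, $\nu$ ranges over this sign only.

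*The projection $\Pi$.* Form $\tau_\nu$ from $\rho$ by contracting factors $0,\dots,6$ on both sides with $y_\nu\otimes y_{\nu^*}^{\otimes6}$, and tracing out the factors beyond 18. By (G2), $\sum_\nu\tau_\nu\preceq2\rho'$. By symmetry, $\operatorname{tr}\tau_\nu\le2/N^2$. With $h=y_{\nu^*}^{\otimes12}$,
$$\sqrt\theta\le N\|\tau_\nu^{1/2}\Pi h\|+N\|\tau_\nu^{1/2}(h-\Pi h)\|\le\sqrt2\,\|\Pi h\|+\sqrt{\theta/8}\,\|h\| .$$
Thus $\|\Pi h\|^2\ge\theta/8$.

*The tensor $X$.* Put $a_\nu=(y_\nu y_\nu^H)^{\otimes4}\in\mathcal H$ and $\mathcal T=\sum_\nu a_\nu^{\otimes3}$. Then $\langle\Pi,\mathcal T\rangle\ge\theta N^2/8$ and $\|\Pi\|_F^2\le16N^2/\theta$. Also $\mathcal T\in\mathcal C$ by (G2).

With $\lambda=\theta^2/64$, the projection inequality $\langle\lambda\Pi-X,\mathcal T-X\rangle\le0$ gives
$$\langle X,\mathcal T\rangle\ge\lambda\langle\Pi,\mathcal T\rangle-\tfrac14\lambda^2\|\Pi\|_F^2\ge N^2\theta^3/1024 .$$
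So for some $\nu$, the unit vector $a=a_\nu/\|a_\nu\|_F$ satisfies $X(a,a,a)\ge\theta_1:=\theta^3/2048$.

*Random contraction.* Write $G=ta+G^\perp$, where $t$ and $G^\perp$ are independent. A Gaussian series $\sum g_iM_i$ of $n\times n$ matrices has expected norm at most [19]
$$C\sqrt{\log n}\,\max\Big(\Big\|\sum M_iM_i^T\Big\|,\Big\|\sum M_i^TM_i\Big\|\Big)^{1/2}.$$
Since $X\in\mathcal C$, it follows that $\|X(G^\perp,\cdot,\cdot)\|\le C\sqrt{\log N}$ with probability at least $\frac12$. Independently, $t\ge8C\sqrt{\log N}/\theta_1$ with probability at least $N^{-C'/\theta^6}$. With high probability, both events occur in some trial.

In that trial, $X(G,\cdot,\cdot)/t$ is within $\theta_1/8$, in operator norm, of $X(a,\cdot,\cdot)$, whose Frobenius norm is at most 2. It therefore has $O(\theta_1^{-2})$ singular values above $\theta_1/4$, all at most 3. Its quadratic form at $a$ is at least $7\theta_1/8$. Hence some left singular vector $V\in\mathcal H$ has $|\langle V,a\rangle|\ge c\theta_1^2$.

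As an $N\times N^7$ matrix, $V$ has unit Frobenius norm and satisfies $\|y_\nu^HV\|\ge c\theta_1^2$. So one of its left singular vectors $b$ has $|\langle y_\nu,b\rangle|\ge c\theta_1^2$. Line 4 of Algorithm 2 removes the modulation of $y_\nu$. ∎

## Appendix E: Proof of Theorem 2

Constants may depend on $K$. We condition on the independent randomness.

If two distinct delays $\pm p$ both lie in $S$, replace each corresponding pair of observations by its half-sum and half-difference. The half-difference is independent noise, and we condition on it too. We may thus assume that $S$ contains no such pair, that $|\Omega|\le N^2/L$, and that every noise level is at least $\sigma/\sqrt2$.

### A. Paths and cycles

With formal variables $\lambda_u,\lambda_u'$ for $u\in\Omega$, put
$$\Lambda=N^{-1/2}\sum_u\lambda_u(U_u+U_u^T),\qquad\Lambda'=N^{-1/2}\sum_u\lambda'_u\,\overline{(U_u+U_u^T)} .$$
Wick's formula gives the identity of formal series
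$$\mathbb E\Big[(xx^H)^{\otimes q}e^{\sum\lambda_uF_u+\lambda_u'\bar F_u}\Big]=\mathcal J\,e^{\mathcal K},\qquad\mathcal K=\sum_{l\ge1}\frac1{2l}\operatorname{tr}(\Lambda\Sigma\Lambda'\Sigma^T)^l. \tag{12}$$
Here $\mathcal J$ is a sum, over pairings of the $2q$ tensor indices, of products of $q$ matrices. Each matrix is $\Delta$, $\Delta\Lambda'\Sigma^T$ or $\Sigma^T\Lambda\Delta$, where $\Delta=\sum_{l\ge0}(\Sigma\Lambda'\Sigma^T\Lambda)^l\Sigma$.

Expand $\Lambda$ and $\Lambda'$, and call each occurrence of a variable a *leg*. A term of $\mathcal J$ consists of $q$ *paths*, and a term of $\mathcal K$ is a *cycle*. A path with $l$ legs has Frobenius norm at most $K^{l+1}N^{(1-l)/2}$.

For a cycle with $2l$ legs, let $(d,k)=(\sum\pm p_i,\sum\pm k_i)$ be its total shift and modulation. Its trace vanishes unless $k=0$. In that case, in the Fourier basis, its modulus is $N^{-l}|\sum_j\omega^{jd}\prod_is_{\pm j+j_i}|$ for some offsets $j_i$. Summation by parts bounds this by
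$$C^lN^{1-l}\psi(d,k),\qquad\psi(d,k)=\frac{\mathbb 1_{k=0}}{1+|d|},$$
where $|d|$ is the cyclic distance to zero. Note that $\sum\psi^2\le C$.

Consider a cycle with two legs at *different* pixels. If $k=0$, then $d\ne0$. In case (a) such a cycle vanishes, and in case (b) it has $|d|\ge L$. For these cycles we may therefore restrict $\psi$ so that $\sum\psi^2\le C/L$.

### B. Using the loss of phase

View $f$ as a polynomial in $F,\bar F,\xi$. For a series $R(\lambda,\lambda')$, define $[R]=\mathbb E[R(\partial_F,\partial_{\bar F})f]$. By (12), the expectation in (4) is obtained from $\mathcal J$ by replacing each monomial $R$ by $[R]$ and taking the trace.

The *charge* of a monomial at $u$ is its degree in $\lambda_u$ minus its degree in $\lambda_u'$. A monomial is *balanced* if all its charges vanish. Let $\Theta_u=\lambda_u\partial_{\lambda_u}-\lambda'_u\partial_{\lambda'_u}$, which multiplies a monomial by its charge at $u$.

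For fixed $\xi$, the mean of $R(\partial)f$ over $x$ is $((Re^{\mathcal K})(\partial)f)(0)$. Since $f$ depends on $F$ only through the $|F_u|^2$, only balanced monomials of $Re^{\mathcal K}$ contribute. The series $\Theta_u(Re^{\mathcal K})$ has no balanced monomials. Therefore
$$[\Theta_uR]=-[R\,\Theta_u\mathcal K]. \tag{13}$$

Start with the terms of $\mathcal J$. Whenever a term is unbalanced, apply (13) at its first pixel of nonzero charge. This replaces the term by a sum of terms, each with one more cycle, and that cycle has a leg at this pixel. Each new term gains a numerical factor no larger in modulus than the length of the new cycle. A cycle that consists of two legs at the *same* pixel has no charge, so it never appears. The process ends because terms with more than $2D$ legs annihilate $f$.

The result is a sum over balanced *diagrams*. A diagram consists of $q$ paths and an ordered list of $\ell$ cycles, with $2m\le2D$ legs in total. Every cycle has a leg, its *link*, at the same pixel as a leg of an earlier piece. Each diagram occurs at most once, and its matrix coefficient $c_{\mathfrak d}$ satisfies
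$$\|c_{\mathfrak d}\|_F\le C_qC^mN^{q/2}N^{\ell-m}\prod_{\rm cycles}\psi . \tag{14}$$

### C. Counting diagrams

In each diagram, match the $\lambda$-legs with the $\lambda'$-legs so that matched legs have the same pixel. The *shape* of the diagram records the pairing of tensor indices, the lengths of the pieces, the choices between $U$ and $U^T$, the matching, and each link with its earlier partner. There are at most
$$C_qC^m\,m!\,(2m)^{2m}\le C_q(Cm)^{3m}$$
shapes with $2m$ legs. Given the shape, a diagram is determined by the pixels $u_1,\dots,u_m$ of the matched pairs.

Fix a shape, and let $\ell_2$ be its number of two-leg cycles. We claim that
$$\sum_{\text{diagrams of this shape}}\ \prod_{\rm cycles}\psi^2\le C^m|\Omega|^{m-\ell}L^{-\ell_2}. \tag{15}$$

Form a multigraph with one root vertex for all the paths, one vertex for each cycle, and one edge for each matched pair. Order its components by their earliest piece. In the component of the root, choose a spanning tree.

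In any other component, the link of the earliest cycle lies on an edge whose pixel is fixed by an earlier component. All degrees in this component are even, so that edge is not a bridge. Choose a rooted spanning tree that avoids it.

Exactly $m-\ell$ edges are neither tree edges nor fixed in this way. Each of them has at most $|\Omega|$ possible pixels.

Now sum over the components from last to first. Within a component, fix the pixels of the non-tree edges. The pixels of the tree edges are then determined, from the leaves upward, by the values $(d,k)$ at the non-root vertices of the tree. Summing over them therefore costs at most $\sum\psi^2$ for each such vertex. If the root of the tree is a cycle, it costs $\max\psi^2\le\sum\psi^2$. This proves (15).

Cycles with at least four legs number $\ell-\ell_2\le m/2$. Since $|\Omega|\le N^2/L$, (14) and (15) give, for each shape,
$$\sum\|c_{\mathfrak d}\|_F^2\le C_qC^mN^qL^{-(m-\ell+\ell_2)}\le C_qC^mN^qL^{-m/2}. \tag{16}$$

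### D. Derivatives of the estimator

We show that
$$\sum_{u_1,\dots,u_m}\Big\|\Big[\prod_i\lambda_{u_i}\lambda'_{u_i}\Big]\Big\|_F^2\le\Big(\frac{Cm^7}{\sigma^4}\Big)^m\,\mathbb E\|f\|_F^2 . \tag{17}$$
Let $\alpha$ be the multi-index that counts the pixels $u_i$. Each $\alpha$ arises from at most $m!$ tuples. Write $f^{(\beta)}$ for derivatives in $Y$. The Leibniz rule gives
$$\partial_F^\alpha\partial_{\bar F}^\alpha f=\sum_{j\le\alpha}\binom\alpha j\frac{\alpha!}{j!}\,Z^jf^{(\alpha+j)} .$$

Let $f_\beta(x)$ be the coefficients of $f$ in the orthonormal Hermite basis of the noise. Then $\sum_\beta\mathbb E\|f_\beta\|_F^2=\mathbb E\|f\|_F^2$, and integration by parts gives
$$\|\mathbb E_\xi f^{(\beta)}\|_F\le(\sqrt2/\sigma)^{|\beta|}\sqrt{\beta!}\,\|f_\beta\|_F .$$
Hölder's inequality and hypercontractivity give $\|Z^j\|_{L^2}\le(Cm)^{2|j|}$. We also have $\alpha!/j!\le m^{m-|j|}$ and $(\alpha+j)!\le(2m)^{2m}$. Hence
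$$\|\mathbb E\,\partial_F^\alpha\partial_{\bar F}^\alpha f\|_F\le\Big(\frac{Cm^3}{\sigma^2}\Big)^m\sum_{j\le\alpha}\big(\mathbb E\|f_{\alpha+j}\|_F^2\big)^{1/2}.$$
There are at most $2^m$ indices $j\le\alpha$, and each $\beta$ has at most $4^m$ representations as $\alpha+j$. Squaring and summing proves (17).

Finally, apply Cauchy–Schwarz to (16) and (17) within each shape, and sum over shapes. The left side of (4) is at most
$$C_qN^{q/2}\big(\mathbb E\|f\|_F^2\big)^{1/2}\Big(1+\sum_{m=1}^D\big(Cm^{13/2}\sigma^{-2}L^{-1/4}\big)^m\Big).$$
The sum is at most 1 when $D\le c_K(\sigma^8L)^{1/26}$. This proves (4). To obtain (5), take $q=4$ and $f=(z'z'^H)^{\otimes4}$, and sum over the $2N$ vectors $z'$. ∎
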